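# Worst-Case Rates of Inner Solvers in Sparse Pursuit: Conjugate Gradient Can Lose to the Gradient Method

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hard thresholding pursuit, greedy pursuit, conjugate gradient method, Nesterov method, restricted condition number.

**Abstract.** Fast versions of hard thresholding pursuit (HTP) replace each least squares solve by $l$ steps of an inner solver, restarted in every outer iteration. On the inner problem, conjugate gradient (CG) is at least as good as the gradient and Nesterov methods. We show that the outer iteration does not inherit this ranking. Let the restricted condition number $\kappa$ be large and let $l\ge3$. For HTP with $l\le\sqrt\kappa$, we construct problems on which CG needs order $\kappa\ln(1/\varepsilon)$ outer iterations to reach relative residual $\varepsilon$, while the gradient and Nesterov methods save factors of order $l$ and $l^2$. For the greedy variant that keeps its indices and adds at least $s\sqrt\kappa$ new ones per iteration, where $s$ is the sparsity, we determine the worst case up to absolute constants. It is $\Lambda\ln(1/\varepsilon)$ outer iterations, with $\Lambda=\sqrt\kappa+\kappa/l^2$ for the Nesterov method, $\sqrt\kappa+\kappa/l$ for the gradient method, and $\sqrt\kappa+\kappa e^{-4l/\sqrt\kappa}$ for CG.

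## 1. Introduction

Sparse recovery asks for an $s$-sparse vector $x\in\mathbb R^N$, given $y=Ax$ with $A\in\mathbb R^{M\times N}$. Pursuit algorithms alternate between selecting an index set and solving a least squares problem on it. Foucart [1] introduced HTP together with a fast version, in which a few gradient steps replace the exact solve. Zhao, Du, Sun and Cheng [2] allowed an arbitrary inner solver $X$, and proposed the Nesterov method and CG. Their scheme is Algorithm 1 with the thresholding rule and $k=s$. With the greedy rule, Algorithm 1 is an inexact form of generalized orthogonal matching pursuit [3].

**Algorithm 1** Pursuit with inner solver $X$

> Start from $x_0=0$, $S_0=\emptyset$. For $n=0,1,2,\ldots$
>
> 1. Compute $u_n=x_n+A^*(y-Ax_n)$.
> 2. *Thresholding rule:* let $S_{n+1}$ consist of the $k$ indices where $|u_n|$ is largest.
>    *Greedy rule:* form $S_{n+1}$ by adding to $S_n$ the $r$ indices outside it where $|u_n|$ is largest (all of them, if fewer remain).
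> 3. Starting from $(u_n)_{S_{n+1}}$, apply $l$ steps of $X$ to $\min\{\|y-Az\|^2:\operatorname{supp}z\subseteq S_{n+1}\}$. Call the result $x_{n+1}$.

We use the restricted isometry property (RIP) of order $K$ in the scaled form

$$\kappa^{-1}\|z\|^2\le\|Az\|^2\le\|z\|^2\quad\text{for all $K$-sparse } z.\tag{1}$$

A matrix with restricted isometry constant $\delta_K<1$ satisfies (1) after scaling, with $\kappa=(1+\delta_K)/(1-\delta_K)$.

An outer iteration uses all columns of $A$, whereas an inner step uses only the selected ones. It is therefore natural to ask: *how many outer iterations do $l$ inner steps save, and which solver saves the most?* CG is the obvious candidate, because it minimizes the inner objective over an affine Krylov space that contains the outputs of the other two methods.

Earlier results do not settle this. Paper [2] gives linear convergence when $\delta_{3s}<0.3014$ and $l$ is large, and the solver enters only through its inner contraction factor. Conjugate directions are also used in [4,5,6]. For arbitrary $\kappa$, Jain, Tewari and Kar [7] bound the number of iterations of hard thresholding methods by $O(\kappa\ln(1/\varepsilon))$, with or without exact solves, when $k$ is of order $\kappa^2s$. Axiotis and Sviridenko [8] reduce the support size to $O(\kappa s)$ by regularization, with an iteration count still linear in $\kappa$. The bound of [9] for greedy selection is linear in $\kappa$ as well. Rates involving $\sqrt\kappa$ are known for $\ell_1$ methods with momentum in the outer loop [10]. We know of no earlier matching bounds in terms of $l$.

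For the greedy rule with $r\ge s\sqrt\kappa$, large $\kappa$ and $l\ge3$, we prove that the worst-case number of outer iterations has order $\Lambda_X\ln(1/\varepsilon)$, with $\Lambda_X$ as in Table 1. Here (1) is assumed with order $s+nr$ for a run of $n$ iterations.

Table 1: Worst-case behavior under the greedy rule.

| $X$ | $\Lambda_X$ | order of $l$ needed for $\Lambda_X=O(\sqrt\kappa)$ |
|---|---|---|
| exact solve | $\sqrt\kappa$ | |
| Nesterov | $\sqrt\kappa+\kappa/l^2$ | $\kappa^{1/4}$ |
| gradient | $\sqrt\kappa+\kappa/l$ | $\kappa^{1/2}$ |
| CG | $\sqrt\kappa+\kappa e^{-4l/\sqrt\kappa}$ | $\kappa^{1/2}\ln\kappa$ |

Thus $\sqrt\kappa$ gradient steps are as good as an exact solve, while $\sqrt\kappa$ CG steps gain only a constant factor over having no inner solver. The slow examples for CG also exist under the thresholding rule, including the scheme of [2] itself, and the other solvers are fast on the same examples.

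Several ingredients come from elsewhere. Our measure of solver quality is the smoothing property of multigrid theory; see [12]. The idea that minimization over growing subspaces gives acceleration goes back to Nemirovski; see [11]. Our examples start from the two-cycles of restarted CG studied by Forsythe [13] (see [14] for the current state), and use Chebyshev's best approximation of $1/t$ [15]. Prescribed runs of restarted Krylov methods on a fixed space appear in [16]. The new element is to sustain such a cycle by admitting coordinates gradually.

Section 2 compares the inner solvers. Section 3 states the results and proves the upper bounds. Section 4 constructs the slow examples, and Section 5 concludes.

## Notations

Norms are Euclidean and arithmetic is exact. The vector $z_S$ agrees with $z$ on $S$ and vanishes on the complement $\overline S$. We write $\mathbf 1_S$ for the indicator vector of $S$ and $T_l$ for the Chebyshev polynomial of degree $l$. If a symmetric matrix has eigenprojections $\Pi_t$, the *spectral measure* of a vector $g$ is $\sum_t\|\Pi_tg\|^2\delta_t$, where $\delta_t$ now denotes a point mass. The letters $c,C$ denote positive absolute constants that may change from line to line.

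## 2. Preliminaries

Fix an index set $S$ whose Gram matrix $G$ has spectrum in $[1/\kappa,1]$. For $z$ supported in $S$, put $f(z)=\|y-Az\|^2$ and $g(z)=(A^*(y-Az))_S$. If $z^*$ minimizes $f$ on this subspace, then

$$f(z)-f(z^*)=g(z)^*G^{-1}g(z).\tag{2}$$

We say that a solver $z^0\mapsto z^l$ has *smoothing index* $m\ge0$ if, on every such problem,

$$m\|g(z^l)\|^2\le f(z^0)-f(z^l).\tag{3}$$

The exact solve has every smoothing index.

**2.1 The gradient and Nesterov methods.** The gradient method is $z^{i+1}=z^i+g(z^i)$. The Nesterov method, in a standard form equivalent to that of [17], starts from $\hat z^0=z^0$ and sets

$$w^i=(1-\theta_i)z^i+\theta_i\hat z^i,\qquad z^{i+1}=w^i+g(w^i),\qquad \hat z^{i+1}=\hat z^i+g(w^i)/\theta_i .$$

Here $\theta_0=1$, $\theta_i>0$ and $\theta_{i+1}^2=(1-\theta_{i+1})\theta_i^2$. The analysis in [17, Section 4] gives $\theta_i\le2/(i+2)$ and

$$\theta_i^{-2}\big(f(z^{i+1})-f(z^*)\big)+\|\hat z^{i+1}-z^*\|^2\le\|z^0-z^*\|^2.\tag{4}$$

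For both methods, $g(z^l)=P_X(G)g(z^0)$ with a fixed polynomial $P_X$ of degree $l$ and $P_X(0)=1$.

**Lemma 2.1** *Let $m=2l$ for the gradient method and $m=(l+1)^2/8$ for the Nesterov method. Then $P_X(t)^2\le1/(1+mt)$ on $[0,1]$, and $X$ has smoothing index $m$.*

*Proof.* The second claim follows from the first and (2). For the gradient method, $(1-t)^{2l}\le1/(1+2lt)$.

For the Nesterov method, take the scalar problem $f(z)=tz^2$ with $z^0=1$, so that $z^l=P_X(t)$. We prove $(z^{i+1})^2\le(1+t/(2\theta_i^2))^{-1}$ by induction. Write $\theta=\theta_i$, $\theta'=1-\theta$ and $h=t/\theta^2$. The induction hypothesis reads $(z^i)^2\le(1+\theta'h/2)^{-1}$, which also holds for $i=0$. Since $z^{i+1}=\theta'z^i+\theta\hat z^{i+1}$, convexity and (4) give

$$(1+\theta h)(z^{i+1})^2\le\theta'(z^i)^2+\theta\le\frac{1+\theta\theta'h/2}{1+\theta'h/2}.$$

Comparing coefficients shows that $(1+\theta\theta'h/2)(1+h/2)\le(1+\theta h)(1+\theta'h/2)$, which completes the induction. Finally, $\theta_{l-1}\le2/(l+1)$. ∎

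**2.2 Conjugate gradient method.** We use two classical facts [18]. First, $l$ steps of CG divide $f-f(z^*)$ by at least $T_l(\frac{\kappa+1}{\kappa-1})^2\ge\cosh^2(2l/\sqrt\kappa)$. Since $\|g(z)\|^2\le f(z)-f(z^*)$, CG has smoothing index

$$m=\sinh^2(2l/\sqrt\kappa),\qquad m+1\ge\tfrac14e^{4l/\sqrt\kappa}.\tag{5}$$

The second fact is the Galerkin characterization. Suppose that the spectral measure of $g(z^0)$ has at least $l$ atoms. Let $P$ have degree $l$, with $P(0)=1$, and be orthogonal in this measure to all polynomials of lower degree. Then $g(z^l)=P(G)g(z^0)$. No denominator of CG vanishes in these $l$ steps, so its output is continuous in the data near such a problem.

## 3. Convergence analysis

**Theorem 3.1** *Run Algorithm 1 with the greedy rule and a solver of smoothing index $m$. Suppose that (1) holds with order $s+nr$. Then, for every $y$ and every $s$-sparse $x$,*

$$\|y-Ax_n\|^2\le\|y-Ax\|^2+\Big(1-\frac1\Lambda\Big)^n\Big(\|y\|^2+\tfrac12\|Ax\|^2\Big),\qquad \Lambda=\sqrt{2\kappa}+\frac{2\kappa}{m+1}+\frac{2\kappa s}{r}.$$

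*Proof.* Put $g_i=A^*(y-Ax_i)$ and $E_i=\|y-Ax_i\|^2-\|y-Ax\|^2$, and let

$$p_i=\|(g_i)_{S_i}\|,\qquad q_i=\|(g_i)_{S_{i+1}\setminus S_i}\|,\qquad h_i=\|x_{\overline{S_i}}\|,\qquad d_i=\|x_{S_{i+1}\setminus S_i}\|.$$

Define the potential $\Phi_i=E_i+h_i^2/(2\kappa)+mp_i^2$, and let $i<n$.

The inner solver starts from $x_i+(g_i)_{S_{i+1}}$. By (1), moving to this point lowers $f$ by at least $p_i^2+q_i^2$. By (3), the solver lowers it by at least $mp_{i+1}^2$ more. Since $h_i^2-h_{i+1}^2=d_i^2$,

$$\Phi_i-\Phi_{i+1}\ge(m+1)p_i^2+q_i^2+\frac{d_i^2}{2\kappa}.\tag{6}$$

Outside $S_{i+1}$, every entry of $g_i$ has modulus at most $q_i/\sqrt r$, and $x-x_i$ has at most $s$ nonzero entries. With $R_i=\|A(x-x_i)\|^2$, we obtain

$$\begin{aligned}E_i+R_i=2\langle g_i,x-x_i\rangle&\le2q_id_i+2\sqrt{p_i^2+sq_i^2/r}\,\sqrt{\kappa R_i}\\&\le\sqrt{2\kappa}\Big(q_i^2+\frac{d_i^2}{2\kappa}\Big)+2\kappa\Big(p_i^2+\frac srq_i^2\Big)+\frac{R_i}2.\end{aligned}$$

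Now $h_i^2\le\kappa R_i$ and $2\kappa+m\le\Lambda(m+1)$, so (6) gives $\Phi_i\le\Lambda(\Phi_i-\Phi_{i+1})$. Hence $E_n\le\Phi_n\le(1-1/\Lambda)^n\Phi_0$. Finally, $\Phi_0\le\|y\|^2+\frac12\|Ax\|^2$. ∎

The index (5) is bounded for $l\le\sqrt\kappa$. The next theorem, proved in Section 4, shows that this reflects the actual behavior of CG.

**Theorem 3.2** *There are absolute constants $\kappa_0,C_0$ with the following property. Let $\kappa\ge\kappa_0$, $3\le l\le\frac18\sqrt\kappa\ln\kappa$ and $n\ge2$. There is an $s\le(n+2)(l+2)$ such that, for the thresholding rule with any $k\ge s$, and likewise for the greedy rule with any $r\ge s$, one can find a square matrix $A$ satisfying (1) for all orders and an $s$-sparse $x\ne0$ for which the following hold with $y=Ax$.*

*(a) With $X=$ CG, the first $n$ selections are uniquely determined, and for $i\le n$*

$$\min\Big\{\frac{\|y-Ax_i\|}{\|y\|},\frac{\|x-x_i\|}{\|x\|}\Big\}\ge\frac12\exp\Big(-\frac{C_0\,e^{4l/\sqrt\kappa}}{\kappa}\,i\Big).$$

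*(b) With the gradient or Nesterov method and $m$ as in Lemma 2.1, $\|y-Ax_i\|\le2(1+m/\kappa)^{-(i-1)/2}\|y\|$ for $1\le i\le n$.*

*(c) With exact solves, $x_2=x$.*

Underdetermined examples follow by taking a direct sum with any wide matrix that satisfies (1) with the desired order. The iterates vanish on the added block.

For the greedy rule, let $W_n(X)$ be the supremum of $\|y-Ax_n\|/\|y\|$. It is taken over all $s\ge1$ and $r\ge s\sqrt\kappa$, all $A$ satisfying (1) with order $s+nr$, all $y=Ax\ne0$ with $x$ being $s$-sparse, and all ways of breaking ties.

**Theorem 3.3** *For all sufficiently large $\kappa$, all $l\ge3$ and $n\ge1$, and each solver in Table 1,*

$$\tfrac12e^{-Cn/\Lambda_X}\le W_n(X)\le2e^{-cn/\Lambda_X}.$$

*Proof.* The upper bounds follow from Theorem 3.1, Lemma 2.1 and (5). For the lower bounds, it suffices to treat the larger of the two terms in $\Lambda_X$.

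For the term $\sqrt\kappa$ we use the classical worst case of Krylov methods. Transplant $T_n$ to $[1/\kappa,1]$, and give its $n+1$ extremal points mass $1/n$, halved at the endpoints. The transplanted polynomial has constant modulus on these points and is orthogonal to all polynomials of lower degree. Let $J_0$ be the tridiagonal matrix for which this is the spectral measure of $e_1$. Take $A=J_0^{1/2}\oplus I$ with a large identity block, and $x=J_0^{-1}e_1\oplus0$.

Ties can be broken so that each iteration admits the next coordinate of $J_0$ and $r-1$ coordinates of the identity block. Then $x_n$ lies in the Krylov space spanned by $e_1,\ldots,e_n$. By the Galerkin characterization and (2),

$$W_n(X)\ge1\big/T_n\big(\tfrac{\kappa+1}{\kappa-1}\big)\ge e^{-Cn/\sqrt\kappa}.$$

Suppose now that the second term of $\Lambda_X$ is at least $\sqrt\kappa$. For CG this means $l\le\frac18\sqrt\kappa\ln\kappa$, so Theorem 3.2(a) applies. For the other two methods, take $A=\kappa^{-1/2}I$ and $x=e_1$. Each iteration multiplies the error by $(1-1/\kappa)P_X(1/\kappa)$. For the gradient method this is at least $1-(l+1)/\kappa$. For the Nesterov method it is at least $1-2(l+1)^2/\kappa$, by Markov's inequality for polynomials bounded by $1$ on $[0,1]$. In the range considered, both lower estimates exceed $1/2$, and the claim follows. ∎

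Theorem 3.2(a) is also sharp for the thresholding rule when $l\le\sqrt\kappa$ and $k\ge3\kappa^2s$. This follows from a unit-step version of the bound in [7], which needs no inner solver at all. We include its short proof.

**Proposition 3.4** *Let $y=Ax$ with $x$ being $s$-sparse, let $k\ge3\kappa^2s$, and let (1) hold with order $2k$. Under the thresholding rule, any solver that does not increase $f$ gives $f(x_{n+1})\le(1-\frac1{2\kappa})f(x_n)$.*

*Proof.* For $k$-sparse $z$ we have $f(z)\le f(x_n)+\|z-u_n\|^2-\|g_n\|^2$, and thresholding minimizes the right side. Put $V=S_n\cup\operatorname{supp}x$. Let $R$ consist of the $\max\{|V|-k,0\}\le s$ indices of $V\setminus\operatorname{supp}x$ where $|u_n|$ is smallest. Comparison with $z=(u_n)_{V\setminus R}$ gives

$$f(x_{n+1})\le f(x_n)-\|(g_n)_V\|^2+\|(u_n)_R\|^2.$$

By (1), $\|(g_n)_V\|^2\ge f(x_n)/\kappa$ and

$$\|(u_n)_R\|^2\le\frac s{k-s}\|(u_n-x)_V\|^2\le\frac{s}{k-s}\|x_n-x\|^2\le\frac{f(x_n)}{2\kappa}.\qquad∎$$

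## 4. Worst-Case Examples

If $x_i$ is supported in $S_{i+1}$, one outer iteration multiplies the restricted gradient by $Q(G)$, where $Q(t)=(1-t)P(t)$ and $P$ is the polynomial of the inner solver. We make CG choose the same $P$ every time, with $Q(\alpha)=1$ at an eigenvalue $\alpha$ in the middle of the spectrum. The corresponding coordinates then never move, and the missing columns stay uncorrelated with the residual. Admitting one small block of missing columns per iteration restores the spectral measure that makes CG choose $P$.

Throughout this section, $\mu=1/(\kappa-1)$ and $3\le l\le\frac18\sqrt\kappa\ln\kappa$. We take $\kappa$ large, and $o(1)$ refers to $\kappa\to\infty$, uniformly in the other parameters.

**4.1 A self-reproducing spectral measure.**

**Lemma 4.1** *There are numbers $w>0$, $\alpha\in[0.13,0.52]$ and $\rho\in[\frac34,1)$ with $1-\rho^2\le Ce^{4l/\sqrt\kappa}/\kappa$, a polynomial $P$ of degree $l$ with $P(0)=1$, and positive measures $\omega_0,\nu$ on $[\mu,1-\mu]$, such that the following hold with $Q=(1-t)P$.*

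*(i) The measure $\omega_0$ consists of $l$ atoms, at which $|Q|\le\rho$. Moreover, $Q(\alpha)=1$.*

*(ii) The measure $\nu$ has mass $1$ and mean $\alpha$, and consists of at most $l+2$ atoms. Two of them are roots $\lambda_1\le2\mu$ and $\lambda_l\ge0.8$ of $P$.*

*(iii) With $\omega_1=\omega_0+(1-\rho^2)w\nu$, we have $Q^2\omega_1=\rho^2\omega_0$.*

*(iv) In the measure $(1-t)^2(\omega_1+\rho^2w\delta_\alpha)$, the polynomial $P$ is orthogonal to all polynomials of lower degree.*

*Proof. Step 1: the polynomial.* Put

$$q=\frac{\sqrt{1-\mu}-\sqrt\mu}{\sqrt{1-\mu}+\sqrt\mu},\qquad\gamma=\frac{(\sqrt{1-\mu}+\sqrt\mu)^2}4,\qquad a=2\gamma q^l,\qquad v(t)=\frac{t(1-t)}{\mu(1-\mu)}.$$

Since $\ln(1/q)=2/\sqrt\kappa+O(\kappa^{-3/2})$, we have

$$\tfrac13\kappa^{-1/4}\le\tfrac13e^{-2l/\sqrt\kappa}\le a<\tfrac12.\tag{7}$$

Parametrize $[\mu,1-\mu]$ by

$$t=\mu+(1-2\mu)\sin^2(\psi/2)=\gamma|e^{\mathrm i\psi}-q|^2,\qquad0\le\psi\le\pi.$$

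On this interval $v\ge1$ and $dt/d\psi=\sqrt{(t-\mu)(1-\mu-t)}$. Hence $\sqrt t$ and $\sqrt{1-t}$ are $\frac12$-Lipschitz in $\psi$. Define

$$P(t)=\frac{2q^l}{(1-q^2)^2}\big(\cos l\psi-2q\cos(l-1)\psi+q^2\cos(l-2)\psi\big).$$

This is a polynomial of degree $l$ in $t$. The value $t=0$ corresponds to $\cos\psi=(q+q^{-1})/2$, and substitution gives $P(0)=1$.

Let $\Gamma(\psi)$ be the argument of $(e^{\mathrm i\psi}-q)/(1-qe^{\mathrm i\psi})$. It increases from $0$ to $\pi$, with $\Gamma'=\sqrt{\mu(1-\mu)}/t$. In particular, $\Gamma=\pi-o(1)$ for $\psi\ge\pi/4$. The bracket in the definition of $P$ is the real part of $e^{\mathrm i(l-2)\psi}(e^{\mathrm i\psi}-q)^2$, and $\gamma(1-q^2)=\sqrt{\mu(1-\mu)}$. Therefore

$$Q(t)=a\,v(t)\cos\Theta,\qquad\Theta=(l-1)\psi+\Gamma(\psi).\tag{8}$$

The roots $\lambda_1<\cdots<\lambda_l$ of $P$ occur at the angles $\psi_j$ where $\Theta=(j-\frac12)\pi$. Thus $(l-1)\psi_j\ge(j-\frac32)\pi$, which gives $\psi_l\ge3\pi/4$ and $\lambda_l\ge0.8$. Since $\Gamma(\psi_1)\le\pi/2$, we have $\cos\psi_1\ge2q/(1+q^2)=1-2\mu$, and so $\lambda_1\le2\mu$.

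Put $p=\lfloor l/2\rfloor+1$, so that $1<p<l$. Then $\pi/4\le\psi_p\le\pi/2+o(1)$, and hence $\lambda_p\in[0.14,0.51]$.

*Step 2: the nodes.* Fix any $\rho\in[\frac34,1)$. The constants in Steps 2 and 3 do not depend on it. On $[0.1,0.6]$ we have

$$av\ge c\kappa^{3/4},\qquad\frac{d\Theta}{dt}=\frac{(1+o(1))(l-1)}{\sqrt{t(1-t)}}.\tag{9}$$

Move from $\lambda_p$ to the side where $Q>0$ until $Q=1$, and call this point $\alpha$. Move to the other side until $Q=-\rho$, and call that point $\beta$. By (8) and (9), both moves change $\Theta$ and $t$ by $o(1)$, and

$$|\beta-\lambda_p|=(\rho+o(1))|\alpha-\lambda_p|\le2|\alpha-\lambda_p|.\tag{10}$$

For $j\ne1,p$, move from $\lambda_j$ to the left if $j<p$ and to the right if $j>p$. Stop at the first point $\tau_j$ where $|Q|=\min\{\rho,a\sqrt v/2\}$. By (8), the move changes $\Theta$ by at most $\pi/6$, and $|\cos\Theta|\le1/(2\sqrt v)$ at $\tau_j$. The angle $\phi_j$ of $\tau_j$ therefore satisfies

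$$|\phi_j-\psi_j|\le\frac1{(l-1)\sqrt{v(\tau_j)}}.\tag{11}$$

Let $\mathcal T$ consist of $\mu,\alpha,\beta$ and the $\tau_j$. These $l+1$ nodes strictly interlace the roots of $P$. Since $Q(\mu)=a$,

$$\min\{\rho,a\sqrt{v(t)}/2\}\le|Q(t)|\le\rho\qquad(t\in\mathcal T,\ t\ne\alpha).\tag{12}$$

For $1<j<p$, (11) gives $\sqrt{\lambda_j}-\sqrt{\tau_j}\le C\sqrt\mu/((l-1)\sqrt{\tau_j})$. Also $(l-1)\phi_j\ge(j-\frac53)\pi\ge(j-1)\pi/3$, so $\tau_j\ge\mu+c(j-1)^2/(l-1)^2$. Consequently,

$$\sum_{1<j<p}\ln\frac{\lambda_j}{\tau_j}\le\sum_{1<j<p}\frac{C\sqrt\mu}{(l-1)\tau_j}\le C\int_0^\infty\frac{\sqrt\mu\,d\xi}{\mu+c\xi^2}\le C.\tag{13}$$

For $j>p$, we have $(l-1)(\pi-\phi_j)\ge(l-j+\frac13)\pi-o(1)\ge(l-j+1)\pi/4$. The same argument, with $1-t$ and $\pi-\psi$ in place of $t$ and $\psi$, gives

$$\sum_{j>p}\ln\frac{1-\lambda_j}{1-\tau_j}\le C.\tag{14}$$

Each ratio in (13) and (14) is thus bounded. The estimates for the differences of square roots then yield

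$$|\lambda_j-\tau_j|\le C\sqrt\mu/(l-1)\qquad(j\ne1,p).\tag{15}$$

*Step 3: the masses.* Define $w_t$ by

$$F(\xi)=\frac{\prod_{j=1}^l(\xi-\lambda_j)}{\prod_{t\in\mathcal T}(\xi-t)}=\sum_{t\in\mathcal T}\frac{w_t}{\xi-t}.$$

Interlacing makes every $w_t$ positive. In the product, pair $\lambda_1$ with $\mu$, $\lambda_p$ with $\alpha$ and $\beta$, and each other $\lambda_j$ with $\tau_j$. At $\xi=0$ the factors with $j>p$ are less than $1$, and at $\xi=1$ so are those with $j<p$. Thus (13) and (14) give

$$\sum_{t\in\mathcal T}\frac{w_t}{t(1-t)}=F(1)-F(0)\le C.\tag{16}$$

Put $w=w_\alpha$. Then

$$w=\frac{\alpha-\lambda_1}{\alpha-\mu}\cdot\frac{\alpha-\lambda_p}{\alpha-\beta}\cdot\prod_{j\ne1,p}\Big(1+\frac{|\lambda_j-\tau_j|}{|\alpha-\lambda_j|}\Big)^{-1}.$$

The first factor is $1-o(1)$, and the second is at least $\frac13$ by (10). Moreover $|\alpha-\lambda_j|\ge c|j-p|/(l-1)$: this follows from (9) if $\lambda_j\in[0.1,0.6]$, and otherwise the distance is at least $0.03$. By (15), the last product is at least $\exp(-C\sqrt\mu\ln l)=1-o(1)$. Hence $w\ge\frac14$.

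*Step 4: the balance.* For $t\in\mathcal T\setminus\{\alpha\}$, put $d_t=w_t(\rho^2/Q(t)^2-1)\ge0$. By (12), either $d_t=0$ or $d_t\le4w_t/(a^2v(t))$. Thus (16) gives $\sum d_t\le C_1\mu/a^2$, with $C_1$ independent of $\rho$.

Now choose $\rho$ by $1-\rho^2=40C_1\mu/a^2$. By (7), this satisfies the stated bound and is $O(\kappa^{-1/2})$, so $\rho\ge\frac34$. Define

$$\omega_0=\sum_{t\ne\alpha}w_t\delta_t,\qquad\nu=\frac1{(1-\rho^2)w}\sum_{t\ne\alpha}d_t\delta_t+\nu_1\delta_{\lambda_1}+\nu_l\delta_{\lambda_l}.$$

The first part of $\nu$ has mass at most $0.1$. For $\nu$ to have mass $1$ and mean $\alpha$, the remaining mass must have a prescribed mean in $[0.03,0.58]\subset(\lambda_1,\lambda_l)$. This determines $\nu_1,\nu_l>0$.

Statements (i)–(iii) now follow from the definitions. For (iv), test $P$ against the polynomials $P(t)/(t-\lambda_j)$, which span the polynomials of degree less than $l$. Atoms at roots of $P$ contribute nothing. The integral is therefore $\rho^2\sum_tw_t/(t-\lambda_j)=-\rho^2F(\lambda_j)=0$. ∎

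**4.2 A run with prescribed supports.** Let $J$ be a symmetric matrix of order $|\operatorname{supp}\nu|$ for which $e_1$ has spectral measure $\nu$. Then $J_{11}=\alpha$. Call its first coordinate the *head* and the others the *tail*. Put

$$H=\operatorname{diag}(t:t\in\operatorname{supp}\omega_0)\oplus J\oplus\cdots\oplus J,$$

with $n+1$ copies of $J$. Its order $s$ is at most $(n+2)(l+2)$. Let $b\in\mathbb R^s$ have spectral measure $\omega_0$ on the diagonal part and equal $c_je_1$ on copy $j$, where

$$c_j^2=(1-\rho^2)\rho^{2(j-1)}w\quad(j\le n),\qquad c_{n+1}^2=\rho^{2n}w.$$

Then $\sum_{j>i}c_j^2=\rho^{2i}w$ for $i\le n$.

Let $B_1$ consist of the diagonal coordinates, all heads, and the tail of copy $1$. For $2\le j\le n+1$, let $B_j$ be the tail of copy $j$. Put $I_i=B_1\cup\cdots\cup B_i$. Denote by $z_i$ the iterates of Algorithm 1 with $X=$ CG, $A^*A=H$ and $A^*y=b$, when the selection step is replaced by $S_i=I_i$. Put $g_i=b-Hz_i$.

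**Lemma 4.2** *For $0\le i\le n$, the vector $z_i$ vanishes on the copies $j>i$. On the remaining coordinates, $g_i$ has spectral measure $\rho^{2i}\omega_0$. In each of the first $n$ iterations, CG uses the polynomial $P$.*

*Proof.* The first two claims hold for $i=0$. Assume them for some $i<n$. In the restriction of $H$ to $I_{i+1}$, copy $i+1$ is complete, and each later copy is the scalar $\alpha$. For this restriction, $g_i$ has spectral measure $\rho^{2i}(\omega_1+\rho^2w\delta_\alpha)$.

The outer gradient step multiplies this measure by $(1-t)^2$, so CG uses $P$ by Lemma 4.1(iv). Since $Q(\alpha)=1$, the gradient on the later heads is unchanged, and $z_{i+1}$ still vanishes there. On the other coordinates, the new measure is $\rho^{2i}Q^2\omega_1=\rho^{2i+2}\omega_0$. ∎

For the whole matrix $H$, the spectral measure of $g_i$ is thus $\rho^{2i}(\omega_0+w\nu)$. Hence

$$g_i^*H^{-1}g_i=\rho^{2i}\,b^*H^{-1}b,\qquad\|H^{-1}b-z_i\|=\rho^i\|H^{-1}b\|.\tag{17}$$

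For each of the other three solvers, define a comparison run $\tilde z_i$ that uses $I_1$ in the first iteration and all $s$ coordinates afterwards. Put $\tilde u_i=\tilde z_i+b-H\tilde z_i$.

**Lemma 4.3** *After an orthogonal change of coordinates inside each $B_j$, the following hold for $1\le i\le n$. The support of $b$ is $I_1$, and that of $z_i+g_i$ is $I_i$. The vector $z_i$ has no zero entry on $B_i$, and $H^{-1}b$ has none on $B_{n+1}$. The vectors $\tilde u_i$ have no zero entry.*

*Proof.* Such changes of coordinates commute with all these runs. A generic orthogonal matrix maps finitely many nonzero vectors to vectors without zero entries. By construction and Lemma 4.2, $b$ vanishes off $I_1$ and $z_i+g_i$ vanishes off $I_i$. It therefore suffices to show that each vector is nonzero on each relevant block.

Put $\tilde Q=(1-t)P_X$, with $\tilde Q=0$ for exact solves. Then $|\tilde Q|\le1-t$ on $[0,1]$. At a diagonal coordinate with eigenvalue $t$, the vectors $z_i$, $z_i+g_i$ and $\tilde u_i$ equal $b/t$ times $1-Q^i$, $1-(1-t)Q^i$ and $1-(1-t)\tilde Q^i$, respectively. These factors are nonzero, which settles $B_1$.

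On a copy $j\ge2$, each vector has the form $c_j\varphi(J)e_1$. Its tail vanishes only if $\varphi$ is constant on $\operatorname{supp}\nu$. For $H^{-1}b$, and for $z_i$ and $z_i+g_i$ with $i\ge j$, we have $\varphi(t)=1/t$ at both $\lambda_1$ and $\lambda_l$. So $\varphi$ is not constant.

For $\tilde u_i$, put $\zeta=(1-\tilde Q(\alpha))/\alpha\in(0,16)$. On this copy $\tilde z_1=c_j\zeta e_1$, which gives

$$\varphi(t)=1+(1-t)\Big(\frac{1-\chi(t)}t+\zeta\chi(t)\Big),\qquad\chi=\tilde Q^{\,i-1}.$$

For $i=1$ we have $\chi=1$, and $\varphi=1+(1-t)\zeta$ is not constant. For $i\ge2$, the bound $|\chi|\le1-t$ gives $\varphi(\lambda_1)\ge2+\zeta-o(1)$ and $\varphi(\lambda_l)\le1.3+\zeta$. ∎

**4.3 Proof of Theorem 3.2.** It remains to make the algorithm select the prescribed supports by itself. We use the coordinates of Lemma 4.3 and append disjoint sets $D_1,\ldots,D_n$ of padding coordinates. Take $|D_i|=k-|I_i|$ for the thresholding rule and $|D_i|=r-|B_i|$ for the greedy rule.

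Choose indices $j_i\in B_i$ for $1\le i<n$, and $j_*\in B_{n+1}$. For small positive $\sigma_0,\ldots,\sigma_{n-1}$, put

$$H_\sigma=H+\sum_{i=1}^{n-1}\sigma_i\big(\mathbf 1_{B_{i+1}}e_{j_i}^*+e_{j_i}\mathbf 1_{B_{i+1}}^*\big),\qquad x=H_\sigma^{-1}b.$$

The entry $x(j_*)$ stays bounded away from zero. Let $L$ have one row for each padding coordinate, equal to

$$\frac{\sigma_0}{x(j_*)}e_{j_*}^*\ \text{ on }D_1,\qquad\sigma_i\Big(e_{j_i}-\frac{x(j_i)}{x(j_*)}e_{j_*}\Big)^*\ \text{ on }D_{i+1}\quad(1\le i<n).$$

Extend $x$ and the vectors of Section 4.2 by zeros, and define

$$A=\begin{pmatrix}H_\sigma&L^*\\L&\frac12I\end{pmatrix}^{1/2},\qquad y=Ax.$$

The spectrum of $H\oplus\frac12I$ lies in the open interval $(1/\kappa,1)$, so (1) holds for all orders when the $\sigma_i$ are small. The vector $x$ is $s$-sparse, and

$$u_0=A^*y=b+\sigma_0\mathbf 1_{D_1}.$$

Thus both rules select $S_1=I_1\cup D_1$, without a tie.

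*Proof of (a).* Consider the CG run with the prescribed supports $I_i\cup D_i$ for the thresholding rule, or $U_i=I_i\cup D_1\cup\cdots\cup D_i$ for the greedy rule. Fix $1\le i<n$. The iterate $x_i$ is supported in $U_i$ and depends only on the data restricted to $U_i$. By continuity of CG, $x_i\to z_i$ as $\sigma_0,\ldots,\sigma_{i-1}\to0$, uniformly in the other small parameters.

In the columns of $A^*A$ indexed by $U_i$, the only perturbation that survives this limit is $\sigma_i\mathbf 1_{B_{i+1}\cup D_{i+1}}$, in column $j_i$. Hence

$$u_i\to z_i+g_i-\sigma_iz_i(j_i)\mathbf 1_{B_{i+1}\cup D_{i+1}}.$$

By Lemma 4.3, the support of the limit is exactly $I_{i+1}\cup D_{i+1}$. For the thresholding rule, this set has $k$ elements. For the greedy rule, it has $r$ elements outside $U_i$. So once $\sigma_0,\ldots,\sigma_{i-1}$ are small enough in terms of $\sigma_i$, the rule selects the next prescribed support, without a tie.

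Choose the parameters in the order $\sigma_{n-1},\ldots,\sigma_0$, so that all these requirements hold. The actual run then coincides with the prescribed one. All parameters may be taken arbitrarily small, so (17) and the bound on $1-\rho^2$ give (a).

*Proof of (b) and (c).* Let all $\sigma_i\to0$. We have $x_1\to\tilde z_1$. If $x_i\to\tilde z_i$, then $u_i\to\tilde u_i$, which is nonzero exactly on the $s$ original coordinates. Since $k\ge s$ or $r\ge s$, the set $S_{i+1}$ eventually contains all of them. In the limit the padding coordinates decouple and carry zero data, so $x_{i+1}\to\tilde z_{i+1}$ whichever of them are selected.

In the comparison run, the first iteration does not increase the residual norm. By Lemma 2.1, each later one multiplies it by at most $(1+m/\kappa)^{-1/2}$. This gives (b) for small parameters. With exact solves, $S_2\supseteq\operatorname{supp}x$ gives $x_2=x$. ∎

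## 5. Conclusion

Under the greedy rule with $r\ge s\sqrt\kappa$, the worst-case value of each solver considered here is determined by its smoothing index. This makes the Nesterov method the best of the three iterative solvers and CG the worst. The defect of CG is easy to repair: by (3), any monotone solver followed by $l'$ Nesterov steps has smoothing index $(l'+1)^2/8$, so about $\kappa^{1/4}$ such steps restore the rate of exact solves.

Under the thresholding rule, we have shown that CG can be slower than the other solvers by unbounded factors, but we have not determined the worst-case rates of those solvers. Our examples depend on $l$ and on the length of the run, and they make no claim about random sensing matrices.

## References

[1] S. Foucart, Hard thresholding pursuit: an algorithm for compressive sensing, SIAM J. Numer. Anal. 49 (2011) 2543-2563.

[2] X. Zhao, P. Du, T. Sun and L. Cheng, Accelerated hard thresholding algorithms for sparse recovery.

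[3] J. Wang, S. Kwon and B. Shim, Generalized orthogonal matching pursuit, IEEE Trans. Signal Process. 60 (2012) 6202-6216.

[4] T. Blumensath and M. E. Davies, Stagewise weak gradient pursuits, IEEE Trans. Signal Process. 57 (2009) 4333-4346.

[5] T. Blumensath, Accelerated iterative hard thresholding, Signal Process. 92 (2012) 752-756.

[6] J. D. Blanchard, J. Tanner and K. Wei, CGIHT: conjugate gradient iterative hard thresholding for compressed sensing and matrix completion, Inf. Inference 4 (2015) 289-327.

[7] P. Jain, A. Tewari and P. Kar, On iterative hard thresholding methods for high-dimensional M-estimation, arXiv:1410.5137, 2014.

[8] K. Axiotis and M. Sviridenko, Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime, arXiv:2204.08274, 2022.

[9] S. Shalev-Shwartz, N. Srebro and T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, SIAM J. Optim. 20 (2010) 2807-2832.

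[10] Q. Lin and L. Xiao, An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization, Comput. Optim. Appl. 60 (2015) 633-674.

[11] Y. Drori and A. B. Taylor, Efficient first-order methods for convex minimization: a constructive approach, Math. Program. 184 (2020) 183-220.

[12] J. Lottes, Optimal polynomial smoothers for multigrid V-cycles, Numer. Linear Algebra Appl. 30 (2023) e2518.

[13] G. E. Forsythe, On the asymptotic directions of the s-dimensional optimum gradient method, Numer. Math. 11 (1968) 57-76.

[14] M. J. Colbrook, G. Stepaniants and A. Townsend, A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics, arXiv:2609.04659, 2026.

[15] G. Meinardus, Approximation of Functions: Theory and Numerical Methods, Springer, 1967.

[16] E. Vecharynski and J. Langou, Any decreasing cycle-convergence curve is possible for restarted GMRES, arXiv:0907.3573, 2009.

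[17] A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009) 183-202.

[18] A. Greenbaum, Iterative Methods for Solving Linear Systems, SIAM, 1997.
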